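# Routing Stochastic Simulations: The Price of Latency in Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulation-augmented generation (SAGE), a router queries a few simulated individuals whose responses should proportionally represent a population. Kraiczy et al. (2026) show that $k$ parallel calls yield such a slate of $k$ responses when each response is predictable. Language models, however, sample their responses. We ask how many calls, in how many sequential rounds, are needed when the router knows only the response distributions of its $n$ simulations.

Our benchmark is the best fully sequential router for the given instance. One round can cost $\Theta(\log k)$ times as many calls. For $r\ge2$ rounds, we give a router whose overhead is
$$O\Big(r\cdot\min\big\{(\ln k)^{1/r},\ (\ln\ln n)^{1/(r-1)}\big\}\Big),$$
with a constant-factor loss in the representation radius. We prove a matching lower bound whenever the minimum exceeds an absolute constant. In particular, a second round reduces the overhead to $O(\log\log n)$, and further rounds reduce it to $O(\log\log\log n)$.

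## 1 Introduction

Kraiczy et al. (2026) give social choice foundations for **simulation-augmented generation** (SAGE), in which a model consults simulated individuals before answering a contentious question. Their router uses prompt-dependent embeddings to choose $k$ of $n$ simulations and calls each once. If every response lands near its predicted embedding, the resulting slate is approximately proportional.

We study what happens when responses are random. Suppose a user asks whether rents should be capped. A simulated homeowner might argue for tenant protection in one sample and for new construction in the next. Even a perfect predictor can report only the odds. A simulation chosen to speak for one group may then speak for another, and the best source of a missing viewpoint may be someone who does not hold it.

Randomness sets two requirements of SAGE against each other. To save *computation*, the router should inspect each response before choosing its next call. To save *latency*, it should make all calls at once. Our question is: **how many extra calls does a proportional slate cost when only $r$ rounds are allowed?**

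### 1.1 Overview of Approach

**From groups to regions.** We replace the many constraints of proportionality by a short list of requests for responses in given regions. After one well-chosen round, whatever is still missing can be supplied from at most $k$ disjoint regions, and these regions remain short independently of one another.

**Planning for repair.** The first round also solves a convex program. It minimizes the calls made now plus a discounted estimate of the cost of repairing each missed region separately. Separate repair can be very wasteful. Nevertheless, with discount $1/(1+\ln n)$, the value of this program is at most $e$ times the cost of *any* sequential router. Later rounds therefore need to shrink the repair cost by only a polylogarithmic factor.

### 1.2 Our Contributions

1. **The cost of randomness.** If the simulations match the population in aggregate, the worst-case expected cost of a 2-approximately proportional slate is exactly $k(1+\frac12+\dots+\frac1k)$ calls. Any factor below 2 can require $\Omega(n)$ calls (Theorem 1).

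2. **Near-optimal routing on every instance.** For arbitrary response distributions, we give an $r$-round router with the overhead stated in the abstract (Theorem 3). Its main ingredient is a new lower bound on the cost of sequential routing (Theorem 2).

3. **A matching lower bound.** The dependence on $n$, $k$ and $r$ is optimal up to an absolute constant (Theorem 4). This holds even for routers with unlimited computation and any constant loss in radius.

### 1.3 Related Work

**Social choice.** The Spatial Expanding Approval Rule (SEAR) is due to Aziz et al. (2024). The metric axioms we use were developed by Kellerhals and Peters (2024) and He et al. (2026). Theorem 1 borrows the idea of taking one random member of each greedily formed group from Ebadian and Micha (2025). Our construction of regions adapts the radius-ordered filtering of Jung et al. (2020). Generative social choice (Fish et al., 2024; Boehmer et al., 2025) assumes an oracle that approximately optimizes a statement for a given group, whereas our router can only draw samples. Kehne (2026) bounds the number of *voters* that must be sampled for proportionality. Here the voters are known and the *candidates* are sampled.

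**Stochastic covering.** Goemans and Vondrák (2006) prove a logarithmic gap between one round and full adaptivity for set cover with repeatable random items. Our case $r=1$ follows their approach. When each item can be probed only once, the cost of $r$ rounds is polynomial in the size of the target (Agarwal et al., 2019; Ghuge et al., 2021).

The closest technique is that of Crutchfield et al. (2008) for scheduling jobs that may fail. We use their two ideas of hidden random thresholds and geometrically growing effort. Applied to $k$ disjoint regions, these give overhead $O(\log\log k)$ in $O(\log\log k)$ rounds. When $n$ is polynomial in $k$, our convex program attains that overhead in two rounds, and an exponentially smaller one in more rounds. To our knowledge, this improvement and the lower bound are new even for disjoint regions.

## 2 Inference-Time Social Choice with Stochastic Simulations

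We first extend the model of Kraiczy et al. to random responses, and then show that $k$ calls no longer suffice.

### 2.1 Representation under Distributional Access

Fix a prompt and a slate size $2\le k\le n$. Each human $i\in[n]$ has a preference embedding $v_i$ on the unit sphere. We identify responses with their embeddings and write $\Delta$ for angular distance, so $i$ has reward $\cos\Delta(v_i,o)$ for response $o$. Our upper bounds use only that $\Delta$ is a metric.

Let $C$ be a finite set of comparison responses, by default $\{v_1,\dots,v_n\}$. A group $S\subseteq[n]$ is *$\ell$-large* if $|S|\ge\ell n/k$. Let $\gamma:\beta\mapsto\gamma_\beta\ge0$ be nondecreasing.

**Definition 1.** A slate $Y$ of $k$ responses is *$\gamma$-representative* if the following holds for all $c\in C$, $\beta\ge0$ and $\ell\in[k]$. Whenever all members of an $\ell$-large group $S$ are within $\beta$ of $c$, at least $\ell$ responses $o\in Y$ satisfy $\min_{i\in S}\Delta(v_i,o)\le\gamma_\beta$.

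This is the $\gamma_\beta$-approximate reward PJR+ of Kraiczy et al., and $\gamma_\beta=\beta$ is the exact axiom. Each generated response is a new indexed object, so every $c\in C$ counts as unselected.

**Assumption 1 (Distributional access).** Each call to simulation $i$ returns an independent draw from a known distribution $\mu_i$ on a finite set $\Omega$ of embeddings.

No relation between $\mu_i$ and $v_i$ is assumed. An *$r$-round router* chooses a multiset of calls in each round, having seen the responses from earlier rounds. It then outputs $k$ of the responses.

Let $\mathrm{OPT}_\gamma$ be the infimum expected number of calls over routers that may use any number of rounds and almost surely output a $\gamma$-representative slate. Clearly $\mathrm{OPT}_\gamma\ge k$. Allowing the benchmark to fail with probability $1/2$ would save at most a factor of 2, since it could check its slate and restart.

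We use one known result. SEAR gives every human a budget of 1 and grows balls around all candidates at the same rate. It buys an unselected candidate for $n/k$ as soon as the humans in its ball can pay.

**Fact 1** (He et al., 2026, Proposition 9). *Given at least $k$ candidates, SEAR selects $k$ that satisfy mPJR+. That is, if all members of an $\ell$-large group are within $\rho$ of an unselected candidate, then $\ell$ selected candidates are each within $\rho$ of some member.*

### 2.2 Simulating and Routing No Longer Commute

Call the pool *$\alpha$-calibrated* if a uniformly random human $I$ and a response $O\sim\frac1n\sum_i\mu_i$ can be coupled so that $\Delta(v_I,O)\le\alpha$. This asks for fidelity only in aggregate, and it is implied by an individual fidelity gap of at most $\alpha$. Write $H_k=\sum_{j\le k}1/j$.

**Theorem 1 (Cost of Randomness).**

1. *Every $\alpha$-calibrated pool has $\mathrm{OPT}_\gamma\le kH_k$ for $\gamma_\beta=2\beta+\alpha$.*
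2. *If $k\mid n$, some $0$-calibrated pool has $\mathrm{OPT}_\gamma\ge kH_k$ whenever $\gamma_0<\pi/2$. On this pool, $k$ calls succeed with probability at most $k!/k^k$.*
3. *For $k=3$ and arbitrarily large $n$, some $0$-calibrated pool has $\mathrm{OPT}_\gamma\ge n/10$ whenever $\gamma_{\pi/4}<\pi/2$.*

Worst-case bounds do not tell us whom to query. A predictable pool needs only $k$ calls, while a biased pool may need far more than $kH_k$. We therefore compete with $\mathrm{OPT}_\gamma$ on each instance.

## 3 Representation under Limited Rounds

Fix $\gamma$ with $\mathrm{OPT}:=\mathrm{OPT}_\gamma<\infty$, and set
$$\gamma^+_\beta:=6\beta+5\gamma_\beta .$$

### 3.1 From Groups to Requests

For $c\in C$ and $\ell\in[k]$, let $\beta$ be the least radius at which the ball around $c$ contains an $\ell$-large group. The pair $(c,\ell)$ has *radius* $\rho=\beta+\gamma_\beta$ and *region* $D=\{o\in\Omega:\Delta(o,c)\le\rho\}$. Every $\gamma$-representative slate has at least $\ell$ responses in $D$.

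We process these pairs in order of nondecreasing radius and keep some of them as *requests*. Each request $j$ has a size $\ell_j$, a region $D_j$ and a larger *zone* $Z_j$. For a pair $(c,\ell)$ with region $D$:

- If the earlier requests whose zones meet $D$ have total size at least $\ell$, skip the pair.
- Otherwise create a request $j$ with $\ell_j=\ell$ and $D_j=D$. If $D_j$ meets the region of an earlier *anchor*, let $b(j)$ be one such anchor. If not, declare $j$ an anchor and set $b(j)=j$. In both cases put $Z_j=D_j\cup D_{b(j)}$.

Anchor regions are disjoint and every $\gamma$-representative slate meets each of them, so there are at most $k$ anchors.

The following linear program chooses numbers of calls $x_i\ge0$ and assignments $z_{jo}\ge0$, for $o\in D_j$, that fill half of each request in expectation:
$$\min\sum_i x_i\quad\text{s.t.}\quad\sum_{o\in D_j}z_{jo}=\frac{\ell_j}2\ \ \forall j,\qquad\sum_jz_{jo}\le\sum_ix_i\mu_i(o)\ \ \forall o.\tag{1}$$

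**Proposition 1 (Reduction to Requests).**

1. *The value of (1) is at most $\mathrm{OPT}$.*
2. *Requests with the same anchor have distinct sizes.*
3. *Suppose that at least $k$ responses have been generated, and that each request $j$ can be given $\ell_j$ of them from $Z_j$, with no response used twice. Then SEAR on the generated responses returns a $\gamma^+$-representative slate.*

### 3.2 What Sequential Routing Must Pay

For an anchor $b$, let $a_{ib}=\mu_i(D_b)$. A plan $x\in\mathbb R^n_{\ge0}$ gives $b$ the *exposure* $t_b(x)=\sum_ix_ia_{ib}$, which is its expected number of hits. For a vector $u$ indexed by anchors, let
$$\mathrm{cov}(u)=\min\Big\{\sum_ix_i:\ x\ge0,\ t_b(x)\ge u_b\text{ for all }b\Big\}.$$

The next lemma is the threshold idea of Crutchfield et al. (2008), and also an instance of the time-change theorem of Meyer (1971). We include a direct proof.

**Lemma 1 (Hidden Thresholds).** *Let $E=(E_b)$ consist of independent exponential variables of mean 1. Then $\mathbb E\,\mathrm{cov}(E)\le\mathrm{OPT}$. Consequently, if $U$ contains each anchor independently with probability at most $e^{-t}$, where $t>0$, then $\mathbb E\,\mathrm{cov}(\mathbf 1_U)\le\mathrm{OPT}/t$.*

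Let $w_b=1/\max_ia_{ib}$ be the expected number of calls needed to hit $D_b$ using its best simulation. Put $\Lambda=1+\ln n$ and define the convex function
$$\Phi(x)=\sum_ix_i+\frac1\Lambda\sum_bw_b\,e^{-t_b(x)}.$$

**Theorem 2 (Discounted Repair).** $\displaystyle\min_{x\ge0}\Phi(x)\le e\cdot\mathrm{OPT}$.

Intuitively, a sequential router beats separate repair only by finding one simulation that suits many missed regions at once. The missed regions are random, and with only $n$ simulations such coincidences are limited.

### 3.3 Routing, Simulating and Repairing

To *call at rate $x$* is to call each simulation $i$ an independent $\mathrm{Poisson}(x_i)$ number of times. For a failure probability $\delta\in(0,1/2]$ and $r\ge2$ rounds, set
$$L=\ln\frac k\delta,\qquad g=\min\Big\{L^{1/r},\ \big(2\ln(\Lambda L)\big)^{1/(r-1)}\Big\}.$$
Let $\tau_s=g^s$ for $2\le s<r$, and let $\tau_r=2L$.

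> **Route–Simulate–Repair**
>
> **Input:** embeddings $(v_i)$, distributions $(\mu_i)$, comparison set $C$, target $\gamma$, and $k,r,\delta$.
>
> **Output:** a slate of $k$ responses.
>
> 1. **Plan.** Build the requests. Compute an optimum $(x^0,z)$ of (1) and a minimizer $x^*$ of $\Phi$.
> 2. **Simulate (round 1).** Make three independent sets of calls in parallel.
>    - Call at rate $2(g+4)x^0$. Assign each response $o$ to at most one request, choosing $j$ with probability $z_{jo}/\sum_ix^0_i\mu_i(o)$. If $j$ receives $N_j$ responses, the *deficit* of anchor $b$ is $d_b=\sum_{j:b(j)=b}(\ell_j-N_j)^+$.
>    - Call at rate $2x^*$, and *credit* each response in $D_b$ to anchor $b$.
>    - Make $k$ arbitrary calls.
> 3. **Repair (rounds $s=2,\dots,r$).** Let $U$ be the set of anchors with fewer credits than their deficit, and let $x$ attain $\mathrm{cov}(\mathbf 1_U)$. Call at rate $\tau_sx$. For $b\in U$, credit each new response in $D_b$ to $b$ with probability $1/t_b(x)$.
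> 4. **Select.** Run SEAR with all generated responses as candidates.

Planning requires $r$ linear programs and one convex program, all of polynomial size. For $r=1$, take $g=2L$, omit the calls at rate $2x^*$, and skip Step 3.

**Theorem 3 (Instance-Wise Guarantee).** *Route–Simulate–Repair returns a $\gamma^+$-representative slate with probability at least $1-\delta$. Its expected number of calls is at most $(4L+9)\,\mathrm{OPT}$ for $r=1$, and at most*
$$\big((2r+2)g+21\big)\,\mathrm{OPT}\qquad\text{for }r\ge2 .$$

By Fact 1, the slate also always satisfies exact mPJR+ with respect to the generated responses. The guarantee tolerates an imperfect predictor.

**Corollary 1 (Prediction Error).** *Suppose the router plans with distributions $\hat\mu_i$ satisfying $\hat\mu_i/\kappa\le\mu_i\le\kappa\hat\mu_i$, and multiplies its call rates by $\kappa$. Then Theorem 3 holds with the cost bounds multiplied by $\kappa^2$.*

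### 3.4 The Trade-Off Is Tight

For $r\ge2$, define
$$G=\min\big\{(\ln k)^{1/r},\ (\ln\ln n)^{1/(r-1)}\big\}.$$
For constant $\delta$ and $G\ge1$, the overhead in Theorem 3 is $O(rG)$. This is $O(\log\log n)$ for two rounds, and $O(\log\log\log n)$ for about $\ln\ln\ln n$ rounds.

**Theorem 4 (Price of Latency).** *There are absolute constants $G_0,c_0>0$ with the following property. Let $r\ge2$, $k\mid n$ and $G\ge G_0$. There is an instance on which, for every $\gamma'$ with $\gamma'_0<\pi/2$, every $r$-round router that returns a $\gamma'$-representative slate with probability at least $1/2$ makes at least*
$$c_0\,rG\cdot\mathrm{OPT}_\gamma$$
*calls in expectation, where $\gamma_\beta=\beta$ is the exact axiom. For $r=1$ and large $k$, the same holds with $\ln k$ in place of $rG$.*

In the construction, fast simulations reach only a few viewpoints, so they become useful only once few viewpoints are missing. A sequential router uses each type of simulation in a single stretch. A router with few rounds must essentially pay for every type in every round.

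## 4 Discussion

With random responses, proportional routing involves a trade-off between latency and computation, and we have determined its worst-case rate. For pools of polynomial size, the second round already reduces the overhead exponentially.

**Limitations.** Theorem 3 compares a $\gamma^+$-representative router with a $\gamma$-representative benchmark, and we do not know the smallest loss in radius that suffices. The response distributions must be known up to a multiplicative error. Theorem 4 is asymptotic, has large constants, and uses a pool that is not calibrated. We report no experiments.

**Future work.** Can an efficient router with unlimited rounds achieve constant overhead? Is the price of latency smaller for calibrated pools?

**Broader impacts.** Repair looks for viewpoints that large groups hold but simulations rarely voice. It relies on the preference embeddings to identify those groups, and so inherits any bias in them.

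## References

- A. Agarwal, S. Assadi and S. Khanna. Stochastic submodular cover with limited adaptivity. SODA, 2019.
- H. Aziz, B. E. Lee, S. Morota Chu and J. Vollen. Proportionally representative clustering. WINE, 2024.
- N. Boehmer, S. Fish and A. D. Procaccia. Generative social choice: The next generation. ICML, 2025.
- C. Crutchfield, Z. Dzunic, J. Fineman, D. Karger and J. Scott. Improved approximations for multiprocessor scheduling under uncertainty. SPAA, 2008.
- S. Ebadian and E. Micha. Boosting sortition via proportional representation. AAMAS, 2025.
- S. Fish et al. Generative social choice. EC, 2024.
- R. Ghuge, A. Gupta and V. Nagarajan. The power of adaptivity for stochastic submodular cover. ICML, 2021.
- M. Goemans and J. Vondrák. Stochastic covering and adaptivity. LATIN, 2006.
- Y. He, J. Vollen and E. Elkind. Check, please: Verifiably fair clustering. arXiv:2605.12317, 2026.
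- C. Jung, S. Kannan and N. Lutz. Service in your neighborhood: Fairness in center location. FORC, 2020.
- G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
- L. Kellerhals and J. Peters. Proportional fairness in clustering: A social choice perspective. NeurIPS, 2024.
- S. Kraiczy, S. Milli, R. E. Berker, A. Bose, B. Amos, J. Watson-Daniels, M. Nickel, E. Elkind and A. D. Procaccia. Social choice foundations for simulation-augmented generation. arXiv:2609.38287, 2026.
- P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. Séminaire de Probabilités V, 1971.

## A Proofs Omitted from Section 2

Let $e_0,e_1,\dots$ be orthonormal vectors. The *orthogonal population* has $n/k$ humans at each of the *targets* $e_1,\dots,e_k$, and its responses lie in $\{e_0,\dots,e_k\}$. A slate containing every target satisfies the exact axiom, because an $\ell$-large group occupies at least $\ell$ targets. A slate missing a target is not $\gamma$-representative for any $\gamma$ with $\gamma_0<\pi/2$.

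**Proof of Theorem 1.** (1) Run SEAR with $k$ copies of each $c\in C$ as candidates. Let $p_{ij}$ be the payment of human $i$ for seat $j$, so $\sum_jp_{ij}=1$ and $\sum_ip_{ij}=n/k$.

Repeatedly call a uniformly random simulation. Given its response $O$, draw $I$ from the calibrating coupling, and give the response label $j$ with probability $p_{Ij}$. The labels are independent and uniform on $[k]$, so all of them appear after $kH_k$ calls in expectation. Output one response with each label.

Let $S$ be $\ell$-large and within $\beta$ of $c$. After all purchases at radii at most $\beta$, the group has less than $n/k$ left. It has therefore contributed to at least $\ell$ seats bought at such radii. Any two payers of such a seat are within $2\beta$ of each other, and the response with that label is within $\alpha$ of a payer.

(2) Take the orthogonal population with every $\mu_i$ uniform on the targets. Whichever simulations are called, this is the coupon collector's problem.

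(3) Let $n=5q+10$ with $q\ge10$. Put $q$ humans at each of $e_1,\dots,e_5$ and one at each of the ten midpoints $(e_a+e_b)/\sqrt2$. Let every $\mu_i$ be the population distribution. A slate of three responses with no midpoint misses two vertices. Their $2q\ge n/3$ humans are within $\pi/4$ of a midpoint and at distance $\pi/2$ from the whole slate. So the router must generate a midpoint, which takes $n/10$ calls in expectation. ∎

## B Proofs Omitted from Section 3

### B.1 The Reduction

**Proof of Proposition 1.** (1) Take any router from the definition of $\mathrm{OPT}$ with finite expected cost, and let $x_i$ be its expected number of calls to simulation $i$. It generates $o$ an expected $\sum_ix_i\mu_i(o)$ times.

Give each response in its final slate one unit of weight. In order of creation, let each request $j$ take weight $\ell_j/2$ from the responses in $D_j$. To see that this is possible, note that $D_j$ initially holds weight at least $\ell_j$. The earlier requests whose regions meet $D_j$ have total size less than $\ell_j$, so they have taken less than $\ell_j/2$.

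Let $z_{jo}$ be the expected weight that $j$ takes from responses at $o$. Then $(x,z)$ is feasible for (1).

(2) If $j'$ precedes $j$ and $b(j')=b(j)$, then $Z_{j'}\supseteq D_{b(j)}$ meets $D_j$. Since $j$ was not skipped, $\ell_{j'}<\ell_j$.

(3) Let $S$ be $\ell$-large and within $\beta$ of $c$. The pair $(c,\ell)$ has radius $\rho\le\beta+\gamma_\beta$. Just after it is processed, the requests whose zones meet its region have total size at least $\ell$.

Each of these zones lies in the union of two intersecting balls of radius at most $\rho$. It thus has diameter at most $4\rho$ and lies within $5\rho$ of $c$. So there are $\ell$ generated responses within $\beta+5\rho\le\gamma^+_\beta$ of *every* member of $S$. If SEAR selects all of them, we are done. Otherwise, apply Fact 1 to an unselected one. ∎

### B.2 Bounds on Sequential Routing

**Proof of Lemma 1.** Take any router from the definition of $\mathrm{OPT}$ with finite expected cost. Let $i_q$ be the simulation used in call $q$, and let $q_b$ be the first call that hits $D_b$. Every $q_b$ is almost surely finite. Let $\xi_1,\xi_2,\dots$ be independent exponentials of mean 1, independent of the router and its responses. Define
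$$E_b=\sum_{q\le q_b}\xi_q\,a_{i_qb}.$$

We show that the $E_b$ are independent exponentials of mean 1. Fix $\theta_b\ge0$ and let
$$M_q=\prod_b(1+\theta_b)^{\mathbf 1[q_b\le q]}\exp\Big(-\theta_b\sum_{q'\le\min\{q,q_b\}}\xi_{q'}a_{i_{q'}b}\Big).$$
Condition on the past and on $i_q$, and let $u=\sum\theta_ba_{i_qb}$, summed over anchors not yet hit. The exponential factors contribute $e^{-u\xi_q}$ to $M_q/M_{q-1}$, which has mean $1/(1+u)$. The other factors are independent of $\xi_q$. Their contribution has mean $1+u$, because a call hits at most one anchor region.

So $M_q$ is a bounded martingale with $M_0=1$. Taking limits gives $\mathbb E\exp(-\sum_b\theta_bE_b)=\prod_b(1+\theta_b)^{-1}$, which identifies the joint distribution.

Now put $x_i=\sum_{q:i_q=i}\xi_q$. Then $t_b(x)\ge E_b$ for all $b$, so $\mathrm{cov}(E)\le\sum_ix_i$. The right side has the same mean as the number of calls, which proves the first claim.

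For the second claim, couple $U$ and $E$ so that $U\subseteq\{b:E_b>t\}$. Then $t\cdot\mathrm{cov}(\mathbf 1_U)\le\mathrm{cov}(E)$. ∎

**Proof of Theorem 2.** The function $\Phi$ is continuous and at least $\sum_ix_i$, so it has a minimizer $x^*$. Write $t_b=t_b(x^*)$ and $y_b=w_be^{-t_b}/\Lambda$. The first-order conditions give $\sum_ba_{ib}y_b\le1$ for all $i$, with equality when $x_i^*>0$. Hence $\sum_ix_i^*=\sum_by_bt_b$ and
$$\Phi(x^*)=\sum_by_b(t_b+1).$$

Let $E$ be as in Lemma 1, and define
$$Y_b=\frac{w_b}\Lambda\,\mathbf 1[E_b>t_b],\qquad K=\max_i\sum_ba_{ib}Y_b .$$
Then $\mathbb EY_b=y_b$ and $\mathbb E[Y_bE_b]=y_b(t_b+1)$.

For fixed $i$, the variables $\Lambda a_{ib}Y_b$ are independent, lie in $[0,1]$, and have total mean at most $\Lambda$. Using $e^u\le1+(e-1)u$ on $[0,1]$ and summing over $i$, we get $\mathbb Ee^{\Lambda K}\le ne^{(e-1)\Lambda}$. By Jensen's inequality,
$$\mathbb EK+\frac1\Lambda\le e-1+\frac{\ln n+1}\Lambda=e .$$

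Any $x$ that is feasible for $\mathrm{cov}(E)$ satisfies
$$\sum_bY_bE_b\le\sum_ix_i\sum_ba_{ib}Y_b\le K\sum_ix_i .$$
Let $K_b$ be defined like $K$ but with anchor $b$ omitted. Then $K_b\le K\le K_b+1/\Lambda$, and so
$$\mathrm{cov}(E)\ge\sum_b\frac{Y_bE_b}{K_b+1/\Lambda}.$$
Since $K_b$ is independent of $E_b$, Lemma 1 and Jensen's inequality give
$$\mathrm{OPT}\ge\sum_b\frac{y_b(t_b+1)}{\mathbb EK_b+1/\Lambda}\ge\frac{\Phi(x^*)}e.\qquad∎$$

### B.3 The Upper Bound

**Proof of Theorem 3.** Assume first that $r\ge2$. Let $U_s$ be the set of anchors with fewer credits than their deficit after round $s$.

*Distribution of $U_s$.* By Poisson splitting, the $N_j$ are independent Poisson variables with means $(g+4)\ell_j$. A Poisson variable $P$ of mean $\lambda$ has $\mathbb E2^{-P}=e^{-\lambda/2}$. Therefore
$$\mathbb E\,2^{(\ell_j-N_j)^+}\le1+2^{\ell_j}e^{-(g+4)\ell_j/2}\le1+(2/e^2)^{\ell_j}e^{-g/2}.$$
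The requests of one anchor have distinct sizes, and $\sum_{\ell\ge1}(2/e^2)^\ell<1/2$. So
$$\mathbb E\,2^{d_b}-1\le\exp\big(e^{-g/2}/2\big)-1\le e^{-g/2}.$$

In round 1, anchor $b$ receives $\mathrm{Poisson}(2t_b(x^*))$ credits, independently of the deficits and of other anchors. In round $s\ge2$, conditionally on the past, the anchors in $U_{s-1}$ receive independent $\mathrm{Poisson}(\tau_s)$ credits. We may imagine giving such credits to the other anchors too, since this does not change any $U_s$. Thus the events $\{b\in U_s\}$ are independent across $b$.

If $P$ is the total credit of $b$, then $\mathbf 1[P<d_b]\le(2^{d_b}-1)2^{-P}$. Hence
$$\Pr[b\in U_s]\le\exp\Big(-t_b(x^*)-\frac{g+\tau_2+\dots+\tau_s}2\Big).\tag{2}$$

*Representation.* By (2), $\Pr[U_r\ne\emptyset]\le ke^{-L}=\delta$. If $U_r$ is empty, the credited responses of each anchor fill the shortfalls of its requests, and they lie in those requests' zones. Proposition 1(3) then applies.

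*Cost.* By Proposition 1(1) and Theorem 2, round 1 has expected cost at most
$$k+2(g+4)\,\mathrm{OPT}+2e\,\mathrm{OPT}\le(2g+15)\,\mathrm{OPT}.$$
For $s<r$, (2) gives $\Pr[b\in U_s]\le e^{-g^s/2}$, so Lemma 1 yields
$$\mathbb E\,\mathrm{cov}(\mathbf 1_{U_s})\le2\,\mathrm{OPT}/g^s.\tag{3}$$
Each of the rounds $2,\dots,r-1$ therefore costs at most $2g\,\mathrm{OPT}$.

The last round costs $2L\,\mathbb E\,\mathrm{cov}(\mathbf 1_{U_{r-1}})$. If $g^r=L$, this is at most $4g\,\mathrm{OPT}$ by (3). Otherwise $g^{r-1}=2\ln(\Lambda L)$. Since $\mathrm{cov}(\mathbf 1_U)\le\sum_{b\in U}w_b$, (2) and Theorem 2 bound the cost by
$$2L\,e^{-g^{r-1}/2}\sum_bw_be^{-t_b(x^*)}\le2\Phi(x^*)\le6\,\mathrm{OPT}.$$
Summing over the rounds gives the stated bound.

For $r=1$, we have $\Pr[d_b>0]\le\mathbb E2^{d_b}-1\le e^{-L}$, and the cost is at most $k+2(2L+4)\,\mathrm{OPT}$. ∎

**Proof of Corollary 1.** Rejection sampling turns $\kappa$ expected draws from $\hat\mu_i$ into one draw from $\mu_i$. So the optimum for $(\hat\mu_i)$ is at most $\kappa\,\mathrm{OPT}$. Since $\kappa\mu_i\ge\hat\mu_i$, all assignment and credit counts have at least their planned Poisson means. Couple them, round by round, to dominate the planned counts. The true sets $U_s$ are then subsets of those analyzed above. As $\mathrm{cov}$ is monotone, only the further factor $\kappa$ in the rates is lost. ∎

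### B.4 The Lower Bound

**Proof of Theorem 4.** We use the orthogonal population, so a router succeeds only if it hits every target, and hitting every target suffices for the exact axiom. We will find a budget $Q$ such that succeeding within $Q$ calls has probability below $1/4$. By Markov's inequality, success probability $1/2$ then requires at least $Q/4$ calls in expectation.

For $r=1$, let simulation $i$ return $v_i$ or $e_0$ with equal probability, so $\mathrm{OPT}\le2k$. With $Q=\frac k4\log_2k$ calls, at least half the targets are each missed independently with probability at least $k^{-1/2}$. Success thus has probability at most $e^{-\sqrt k/2}$.

Now let $r\ge2$. For any fixed multiset of calls, the events that two given targets are missed are negatively correlated, since $1-p-p'\le(1-p)(1-p')$. So the number of missed targets in any set has variance at most its mean. We use this twice.

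*Parameters.* Let $h$ be the largest integer with $2^h\le G^{r-1}/10$. Set
$$N=4^{2^h},\qquad m_s=N2^{1-2^s}\ \ (0\le s\le h),\qquad T=2(h+1)\lceil rG\rceil^r,\qquad\epsilon=k^{-2}.$$
Then $m_0=N$, $m_{s+1}=m_s2^{-2^s}$ and $m_h=2\sqrt N$.

Since $G^{r-1}<20\cdot2^h$, we have $r\ln G=O(h)$ and $\ln T=O(h\ln h)$. Taking $G_0$ large makes $h$ and $k$ large, and ensures
$$(r+h+1)T^{h+1}\le N^{1/4},\qquad N^2\le e^{0.3G^{r-1}}\le\min\{k,\ln n\}^{0.3}.\tag{4}$$

*The instance.* A *district* has one *block* of $N$ targets for each set $\sigma=\{\sigma_0<\dots<\sigma_h\}\subseteq[T]$. Its simulations have *types* $q\in[T]$.

A simulation of type $q$ is specified by choosing $m_s$ targets in block $\sigma$, for every $\sigma$ and $s$ with $\sigma_s=q$. It returns each of those targets with probability $\epsilon2^s$, and returns $e_0$ with the remaining probability. The district has one simulation for every such choice. It therefore has at most $N^{5/4}$ targets and at most $2^{N^2}$ simulations. Each simulation hits a target with total probability at most $\epsilon N^2\le1/2$.

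Take $B=\lfloor\sqrt k\rfloor$ disjoint districts. By (4), they use fewer than $k$ targets and fewer than $n$ simulations. Let all remaining simulations be uniform on the remaining targets.

*A cheap sequential router.* In each district, go through the types $q=1,\dots,T$ in order. For each $q$, make $4/\epsilon$ calls to a type-$q$ simulation whose chosen sets contain all missing targets of the blocks $\sigma\ni q$. Such a simulation exists as long as each block $\sigma$ has at most $m_s$ missing targets when type $\sigma_s$ is reached. This holds for $s=0$.

A missing target survives type $\sigma_s$ with probability at most $e^{-4\cdot2^s}$. For $s<h$, at most $m_{s+1}/2$ targets survive in expectation. By Chebyshev's inequality, more than $m_{s+1}$ survive with probability at most $2/m_{s+1}\le N^{-1/2}$. For $s=h$, some target survives with probability at most $Ne^{-4\cdot2^h}\le N^{-1/2}$.

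By (4) and a union bound, one pass clears the district with probability at least $1/2$, and we restart it on failure. The targets outside districts take at most $kH_k\le1/\epsilon$ expected calls. Hence
$$\mathrm{OPT}\le9BT/\epsilon.\tag{5}$$

*Progress in one round.* Consider any $r$-round router and one district. Let
$$c_{q,i}=1+\lfloor\epsilon\cdot(\text{number of type-}q\text{ calls in round }i)\rfloor .$$
For a block $\sigma$, put $c_i=\max_{q\in\sigma}c_{q,i}$, $t_0=1$ and $t_i=18c_it_{i-1}$.

Write $t=t_{i-1}$, and suppose the block has at least $N2^{-t}$ missing targets before round $i$. The expected number of hits in that round, averaged over those targets, is at most
$$c_i\sum_{s=0}^h2^s\min\{1,\,2^{t+1-2^s}\}\le8c_it.\tag{6}$$
Indeed, the terms with $2^s\le2t$ sum to at most $4t$, and the others sum to at most $\sum_{s\ge2}2^{s+1-2^{s-1}}<4$.

Since $1-p\ge4^{-p}$ for $p\le1/2$, a target with $y$ expected hits survives with probability at least $4^{-y}$. By Jensen's inequality, at least $N2^{-t-16c_it}\ge2N2^{-t_i}$ targets survive in expectation. If $t_i\le2^h$, this mean exceeds $\sqrt N$. Chebyshev's inequality then shows that fewer than $N2^{-t_i}$ targets survive with probability at most $4/\sqrt N$.

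Call a district *lucky* if this last event occurs, under the stated conditions, for one of its blocks in some round $i<r$. By (4), a district is lucky with probability at most $4N^{-1/4}\le1/40$. So with probability at least $0.9$, at most $B/4$ districts are lucky. In every other district, by induction, each block with $t_{r-1}\le2^h$ enters the last round with at least $N2^{-t_{r-1}}$ missing targets.

*An unfinished block.* Set
$$Q=\frac{rG}{3600}\cdot\frac{BT}\epsilon .$$
Condition on the first $r-1$ rounds and on the calls chosen for the last round. Suppose that the total number of calls is at most $Q$ and that at most $B/4$ districts are lucky. Then at least $B/4$ districts are not lucky and receive at most $2Q/B$ calls each. Fix one of them.

At least $T/2$ of its types receive at most $4Q/(BT)$ calls each. For $G_0\ge3600$, each of these types satisfies
$$\sum_{i=1}^rc_{q,i}\le r+\frac{4rG}{3600}\le\frac{rG}{720}.$$
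There are at most $\lceil rG\rceil^r$ such vectors $(c_{q,1},\dots,c_{q,r})$. By the choice of $T$, some $h+1$ types share the same vector. For the block indexed by these types, the AM–GM inequality gives
$$t_{r-1}=\prod_{i<r}18c_i\le\Big(\frac G{20}\Big)^{r-1}\le2^h,\qquad t_r\le\Big(\frac G{40}\Big)^r\le\frac{\ln k}4 .$$

This block therefore enters the last round with at least $N2^{-t_{r-1}}$ missing targets. By (6), one of them has at most $8c_rt_{r-1}$ expected hits, and it is missed with probability at least $2^{-t_r}\ge k^{-1/4}$.

Different districts use different simulations, so these misses are conditionally independent. The probability of succeeding within $Q$ calls is thus at most
$$0.1+\exp\big(-Bk^{-1/4}/4\big)<1/4 .$$
By (5), the router needs at least $Q/4\ge rG\cdot\mathrm{OPT}/129600$ calls in expectation. ∎
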